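# The Exact Range of the Connection between Optimization and Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala, Prasad and Ravikumar bounded the distance between gradient flow at time $t$ and the $L_2^2$ regularized solution with parameter $\nu$, for particular schedules $\nu(t)$, and suggested that an optimal schedule would give a better bound. We determine exactly for which pairs $(t,\nu)$ their inequality holds. For every condition number and every time there is a threshold $\nu_*(t)$, characterized by a one-dimensional variational condition. From the threshold on, the inequality holds and is attained. Below it, the inequality fails in dimension two. The resulting bound is always strictly smaller than theirs, by a factor that can be almost linear in the condition number. For $M$-smooth objectives it is exactly minimax over all schedules when $t\le 1/M$, and minimax up to an absolute constant at all times. For convex losses with arbitrary smoothness constant, the distance is at most $0.216\,t\,\|\nabla f(\theta_0)\|$, and no schedule achieves the constant $0.207$.

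## 1 Introduction

Stopping gradient descent (GD) early and penalizing the squared norm are two ways of regularizing a learning problem, and much is known about how they compare. One line of work compares their statistical risks, for kernel regression [Yao et al., 2007, Raskutti et al., 2014], least squares [Ali et al., 2019] and generalized linear models [Paik et al., 2025]. Another compares their limits: Ji et al. [2020] show that the two methods select the same direction for a broad class of classification losses.

A third line of work compares the paths point by point. The closest paper to ours is Suggala et al. [2018]. For strongly convex and smooth objectives, they bound the distance between continuous time GD and the regularization path by an explicit multiple of $\|\nabla f(\theta_0)\|$. Their proof tracks a differential equation for the regularization path, later made rigorous by Zhu and Liu [2021]. The bound depends on a schedule $\nu(t)$ that matches times to penalties, and they leave the best schedule open.

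For convex objectives and $\nu=t$, error estimates for the implicit Euler scheme give the bound $t\|\nabla f(\theta_0)\|/\sqrt2$ [Nochetto et al., 2000; Ambrosio et al., 2008, Theorem 4.0.4]. Wu et al. [2025, Theorem 5.1] prove that the distance is at most $1/\sqrt2$ times the displacement of the iterate. Their result covers discrete steps and uses a different normalization. In terms of the initial gradient, it also gives the constant $1/\sqrt2$.

In this work we find the best possible form of the theorem of Suggala et al. [2018]. Our contributions are the following. We give a necessary and sufficient condition on $(t,\nu)$ for their inequality, which identifies the smallest valid schedule. We show that this schedule minimizes the worst-case distance between the paths on an explicit range of times, and does so up to a constant at all times. Finally, we compute the threshold that is valid for all smoothness constants at once. This lowers the constant $1/\sqrt2$ to $0.2151\ldots$, which is within four percent of the best possible.

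We follow the viewpoint of performance estimation [Drori and Teboulle, 2014, Taylor et al., 2017], in which a weighted sum of convexity inequalities is matched by an extremal function; see Moucer et al. [2023] for continuous time. That literature is also the source of two further ideas that we use: playing a quadratic against a Huber function, and building hard instances from projections onto convex sets [Drori, 2017]. The new step here is an exact reduction of the problem in any dimension to a scalar one.

## 2 Strongly Convex Loss

Fix $0\le m<M<\infty$, and put $L=M-m$ and $\kappa=m/M$. Let $\mathcal F$ be the class of $m$-strongly convex functions $f:\mathbb R^p\to\mathbb R$, in any dimension $p$, whose gradient is $M$-Lipschitz. Norms are Euclidean. The optimization and regularization paths are

$$\dot\theta(t)=-\nabla f(\theta(t)),\quad\theta(0)=\theta_0,\qquad\qquad \underline\theta(\nu)=\operatorname*{argmin}_\theta\, f(\theta)+\frac1{2\nu}\|\theta-\theta_0\|^2 .$$

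For $t,\nu>0$, let $\operatorname{Gap}(t,\nu)$ be the supremum of $\|\theta(t)-\underline\theta(\nu)\|/\|\nabla f(\theta_0)\|$ over all $f\in\mathcal F$ and all nonstationary $\theta_0$. Define

$$T=\int_0^te^{ms}ds,\qquad I=\int_0^tse^{ms}ds,\qquad B(t,\nu)=\frac{\nu}{1+m\nu}-\frac{T}{1+mT}.$$

For $m>0$ we have $B(t,\nu)=\frac1m\big(e^{-mt}-\frac1{1+m\nu}\big)$. We study the inequality

$$\|\theta(t)-\underline\theta(\nu)\|\le B(t,\nu)\,\|\nabla f(\theta_0)\|. \tag{1}$$

Theorem 1 of Suggala et al. [2018], and the best case of their Theorem 11, state (1) for $m>0$ at the respective schedules

$$\nu_1(t)=\frac Mm\int_0^te^{2mMs/(m+M)}ds,\qquad \nu_2(t)=\int_0^te^{(m+M)s/2}ds .$$

The function $\frac m2\theta^2-\theta$ shows that $\operatorname{Gap}\ge B$. Since $B$ increases with $\nu$, the task is to find the smallest $\nu$ for which (1) always holds.

For $\nu>T$, set

$$N=1+m\nu,\qquad D=\nu-T,\qquad \delta=D/N,$$

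so that $B(t,\nu)=e^{-mt}\delta$ and $m\delta<1$. Given a Lipschitz function $q$ on $[0,T]$, write

$$W(\tau)=\int_0^\tau q,\qquad \alpha(\tau)=\frac{W(\tau)+(1+m\tau)q(\tau)/L}{\nu-\tau}.$$

We call $q$ a *profile* if $q$ is nonincreasing, $q(T)=0$, and $\alpha$ is nondecreasing. The condition that decides (1) is

$$W(T)^2\le\delta^2q(0)^2+2D\int_0^T(\tau+\delta)\,\alpha(\tau)\,|q'(\tau)|\,d\tau\qquad\text{for every profile }q. \tag{2}$$

**Theorem 1.** *For every $t>0$ there is a smallest $\nu>T$ that satisfies (2). Call it $\nu_*(t)$.*

*i) If $\nu\ge\nu_*(t)$, then (1) holds for all $f\in\mathcal F$ and all $\theta_0$. Hence $\operatorname{Gap}(t,\nu)=B(t,\nu)$.*

*ii) If $0<\nu<\nu_*(t)$, then (1) fails for some infinitely differentiable $f\in\mathcal F$ on $\mathbb R^2$.*

A profile describes the transverse component of the gradient in a small planar perturbation of the quadratic with curvature $m$. The theorem says that this quadratic is the worst case in every dimension exactly when no such perturbation does worse.

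Closed-form estimates of the threshold follow from (2).

**Theorem 2.** *i) If $\nu>T$ and $D(\delta+1/L)\ge I/2$, then $\nu\ge\nu_*(t)$. In particular, $\nu_*(t)\le T+LI/2$.*

*ii) For fixed $0<m<M$, we have $\nu_*(t)=(1+o(1))\,\frac{1-\kappa}2\,te^{mt}$ as $t\to\infty$.*

Let us compare with the earlier schedules. The inequality $e^x>1+x$ gives $\nu_1>T+\frac{M}{m+M}LI$ and $\nu_2>T+LI/2$. Therefore

$$B(t,\nu_*(t))<\min\{B(t,\nu_1(t)),\,B(t,\nu_2(t))\}\qquad\text{for all }t>0\text{ and }0<m<M. \tag{3}$$

The gain is large for ill-conditioned problems. Take $t=2M^{-1}\log(1/\kappa)$ and let $\kappa\to0$. Then $mt\to0$, $m\nu_1\to\infty$ and $m\nu_2\ge2(1-\kappa)$, so both earlier bounds are at least $(2/3-o(1))/m$. By Theorem 4 below, the new bound is at most $0.44\,\kappa\log(1/\kappa)/m$.

## 3 Consequences for the Choice of Schedule

Below the threshold (1) fails, but the worst-case distance could still be smaller than $B(t,\nu_*)$. The next theorem compares $\nu_*$ with every other schedule.

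**Theorem 3.** *i) Suppose $L(T+MI)\le2$, which holds whenever $t\le1/M$. Then*

$$\min_{\nu>0}\operatorname{Gap}(t,\nu)=B(t,\nu_*(t)),$$

*and $\nu_*(t)$ is the smallest $\nu>T$ such that*

$$L\int_0^\nu\Big(\frac{\nu-y}{(1+My)^{2-\kappa}}-\delta\Big)_+dy\le2D. \tag{4}$$

*ii) For all $t,m,M$, we have $B(t,\nu_*(t))\le10\,\inf_{\nu>0}\operatorname{Gap}(t,\nu)$.*

In the range of part i), two one-dimensional functions are extremal at the threshold. GD lags behind the regularized solution on a quadratic, and runs ahead of it by the same amount on a Huber function. We have not optimized the constant in part ii).

## 4 Convex Loss

We now let the smoothness constant be arbitrary. Both $\nu_1$ and $\nu_2$ diverge as $M\to\infty$, but the threshold stays bounded and its supremum can be computed.

Let $x_0\approx2.5785$ be the root of $\log(x-1)=x/(x^2-1)$, and let $\gamma=1/(x_0^2-2)\approx0.2151$.

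**Theorem 4.** *i) Fix $m\ge0$ and $t>0$. Then $\sup_M\nu_*(t)$ is the unique $\nu>T$ that solves*

$$\log\Big(\frac\nu\delta\cdot\frac{x-1}{x+1}\Big)=\frac{2x}{x^2-1},\qquad\text{where } x=\sqrt{\frac{\nu+\delta}D}. \tag{5}$$

*For $m=0$ it equals $(1+\gamma)t$.*

*ii) For all $t,m,M$, we have $B(t,\nu_*(t))\le\gamma\int_0^te^{-ms}ds$.*

*iii) For $m=0$, we have $\sup_M\inf_{\nu>0}\operatorname{Gap}(t,\nu)\ge\frac{\sqrt2-1}2\,t>0.207\,t$.*

In particular, every smooth convex function satisfies

$$\|\theta(t)-\underline\theta((1+\gamma)t)\|\le\gamma\,t\,\|\nabla f(\theta_0)\|,$$

and $\gamma$ is the smallest number for which this statement is true.

## 5 Summary and Future Work

We identified all pairs $(t,\nu)$ for which the inequality of Suggala et al. [2018] holds, and hence the exact worst-case distance between the two paths for all $\nu\ge\nu_*(t)$. Outside the range of Theorem 3 i), we determine $\inf_\nu\operatorname{Gap}(t,\nu)$ only up to a constant factor. Its exact value would require the worst case below the threshold. The corresponding thresholds for GD with finite step size and for mirror descent also remain open.

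---

# A Proof of Theorem 1

We first set up notation and state three auxiliary lemmas, which are proved in Appendix E. Fix $\nu>T$. We replace the time $s\in[0,t]$ by $\tau=\int_0^se^{m\sigma}d\sigma\in[0,T]$. Primes denote derivatives in $\tau$, and statements about derivatives of Lipschitz functions hold almost everywhere.

## A.1 Preliminaries

**Weights.** Let $\Lambda=\nu+\delta$ and $b_0=\nu-\sqrt{\Lambda D}<T$. Define the positive functions

$$z=1+m\tau=e^{ms},\qquad r=\nu-\tau,\qquad E=\tau+\delta,\qquad R=r+\frac NL,$$

$$\chi=\frac{zE}r,\qquad A=\frac Er+\frac{\chi'}{2L},\qquad \ell=\frac{rz}{LR}.$$

They satisfy

$$E+r=\Lambda,\quad N=z+mr,\quad LR=z+Mr,\quad \chi'=\frac zr+\frac{NE}{r^2}=\frac{N\Lambda}{r^2}-m,\quad A'=\frac{\Lambda R}{r^3}. \tag{6}$$

**A quadratic form.** For a Lipschitz function $P$, scalar or vector valued, put

$$W=\int_0^\tau P,\qquad \alpha=\frac{W+zP/L}{r},\qquad U=W+RP.$$

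Differentiation gives

$$(W/R)'=U/R^2,\qquad U'=RP',\qquad U+\ell U'=r^2\alpha'. \tag{7}$$

In particular, $P\mapsto U$ is a bijection of Lipschitz functions. For $b\in[0,T]$ define

$$Q_b(P)=\Big(\frac{\delta^2}{2D}+\frac{\chi(0)}{2L}\Big)\|P(0)\|^2+\int_0^b\Big[A\|P\|^2+\Big(\frac\Lambda{r^2}-\frac1D\Big)\langle W,P\rangle\Big]. \tag{8}$$

We need two other expressions for $Q_b$. Since $E\alpha=(E/r)W+\chi P/L$ and $(E/r)'=\Lambda/r^2$, integration by parts gives

$$Q_b(P)=\frac{\delta^2\|P(0)\|^2-\|W(b)\|^2}{2D}+\Big[E\langle\alpha,P\rangle-\frac{\chi\|P\|^2}{2L}\Big](b)-\int_0^bE\langle\alpha,P'\rangle. \tag{9}$$

Thus **condition (2) says that $Q_T(q)\ge0$ for every profile $q$**.

Next, the formula for $A'$ gives

$$A\|P\|^2+\frac\Lambda{r^2}\langle W,P\rangle=\frac{A\|U\|^2}{R^2}+\Big[\Big(\frac\Lambda{2r^2}-\frac AR\Big)\|W\|^2\Big]'.$$

Therefore

$$Q_b(P)=H_b(U)-k_b\Big\|\int_0^b\frac U{R^2}\Big\|^2, \tag{10}$$

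where

$$H_b(U)=C_0\|U(0)\|^2+\int_0^b\frac{A\|U\|^2}{R^2},\qquad C_0=\frac{\chi(0)}{2NR(0)},\qquad k_b=\Big[AR+\frac{R^2}2\Big(\frac1D-\frac\Lambda{r^2}\Big)\Big](b).$$

**The trajectory.** Given $f\in\mathcal F$, let $u=\underline\theta(\nu)$ and $g=-\nabla f(u)=(u-\theta_0)/\nu$. The function

$$h(y)=f(u-y)-f(u)-\langle g,y\rangle-\tfrac m2\|y\|^2$$

is convex and $L$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Along the optimization path put $y=u-\theta$ and $P=\nabla h(y)$. Then

$$zy'=-(g+my+P),\qquad zy=rg-W,\qquad -\nabla f(\theta_0)=Ng+P(0). \tag{11}$$

So (1) reads $\|Dg-W(T)\|\le\|Dg+\delta P(0)\|$. Equivalently,

$$\mathcal S:=\langle g,\,W(T)+\delta P(0)\rangle+\frac{\delta^2\|P(0)\|^2-\|W(T)\|^2}{2D}\ \ge\ 0. \tag{12}$$

**Lemma 1.** *The Lipschitz function $\Sigma=\langle P,y\rangle-h(y)-\|P\|^2/(2L)$ is nonnegative and satisfies*

$$\langle U',U+\ell U'\rangle\le-NR\,\Sigma'. \tag{13}$$

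*For every $b\in[0,T]$ with $b\ge b_0$,*

$$\mathcal S\ge Q_b(P)+\chi(0)\Sigma(0)+\int_0^b\chi'\,\Sigma. \tag{14}$$

**A scalar problem.** Let $\mathcal K_b$ be the convex cone of Lipschitz functions $v:[0,b]\to\mathbb R$ with $-v/\ell\le v'\le0$. By (7), a function $v=W+Rq$ lies in $\mathcal K_b$ exactly when $q$ is nonincreasing and $\alpha$ is nondecreasing on $[0,b]$.

**Lemma 2.** *For $b\in(0,T]$, the functional $J_b(v)=H_b(v)-2\int_0^bv/R^2$ has a unique minimizer $v=v_b$ on $\mathcal K_b$. It is positive, and $H_b(v)=\int_0^bv/R^2$. Define*

$$\eta(\tau)=\int_\tau^b\frac{(1-Av)v}{R^2},\qquad \omega=\frac{2NR|\eta|}{v^2}.$$

*i) We have $\eta(0)=C_0v(0)^2$, and hence $\omega(0)=\chi(0)$. The set $\{\eta>0\}$ is an interval starting at $0$, and $v'=0$ on it. On $\{\eta<0\}$ we have $v'=-v/\ell$.*

*ii) $\omega'\le\chi'$ on $[0,b]$.*

*iii) $A-1/v\le ER/(2r^2)$ at $\tau=b$.*

Let $q_b$ be the function that corresponds to $v_b$ under (7).

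**Lemma 3.** *If $b_0>0$, at least one of the following holds.*

*(a) $Q_b(q_b)\ge0$ for some $b\in[b_0,T]$.*

*(b) For some $b\in[b_0,T]$, the function $q_b$ has a zero $b_1\in(0,b]$, and its restriction to $[0,b_1]$, extended by zero, is a profile that violates (2).*

## A.2 Main Proof

**Condition (2) implies (1).** If $b_0\le0$, then (14) with $b=0$ gives $\mathcal S\ge0$. Otherwise (2) forces alternative (a) of Lemma 3. Fix such a $b$, and take $v,\eta,\omega$ from Lemma 2.

As in the classical ground state proof of Hardy's inequality, we divide by the extremal function and put $X=\|U\|^2/v^2$. By (13),

$$-\langle U,U'\rangle\ge NR\Sigma',\qquad \langle U,U'\rangle+\frac{\|U\|^2}\ell=\frac{\|U+\ell U'\|^2}\ell-\langle U',U+\ell U'\rangle\ge NR\Sigma'.$$

Use the first inequality where $\eta>0$ and the second where $\eta<0$. By Lemma 2 i), this gives $-\eta X'\ge\omega\Sigma'$ on $[0,b]$. Since $Av^2/R^2=v/R^2+\eta'$ and $\eta(b)=\omega(b)=0$, two integrations by parts give

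$$H_b(U)=\int_0^b\frac{Xv}{R^2}-\int_0^b\eta X'\ \ge\ \int_0^b\frac{\|U\|^2}{vR^2}-\chi(0)\Sigma(0)-\int_0^b\omega'\Sigma .$$

Insert this into (10) and (14), and use $(\chi'-\omega')\Sigma\ge0$. With $j=\int_0^bv/R^2$, the Cauchy–Schwarz inequality gives

$$\mathcal S\ge\int_0^b\frac{\|U\|^2}{vR^2}-k_b\Big\|\int_0^b\frac U{R^2}\Big\|^2\ge\Big(\frac1j-k_b\Big)\Big\|\int_0^b\frac U{R^2}\Big\|^2 .$$

The right side is nonnegative, because $j-k_bj^2=Q_b(q_b)\ge0$.

**If (2) fails, so does (1).** Let $q$ be a profile with $Q_T(q)<0$. In this part of the proof, $\alpha$ is the scalar function attached to $q$. Put $\pi(\tau)=\int_\tau^T\alpha|q'|$. Then $\delta\pi(0)+\int_0^T\pi=\int_0^TE\alpha|q'|$. By the monotonicity of $q$ and $\alpha$,

$$\pi(\sigma)-\pi(\tau)\le\alpha(\tau)\,(q(\sigma)-q(\tau))\qquad\text{for all }\sigma,\tau\in[0,T]. \tag{15}$$

For small $\varepsilon>0$, let $\hat P=(\varepsilon^2\pi,\varepsilon q)$ and $\hat W=\int_0^\tau\hat P$. Let $C\subset\mathbb R^2$ be the convex hull of $\hat P([0,T])$, which contains $\hat P(T)=0$. With $g=(1,0)$, define

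$$h(y)=\max_{c\in C}\Big\{\langle c,y\rangle-\frac{\|c\|^2}{2L}\Big\},\qquad f(\theta)=-\langle g,\theta\rangle+\frac m2\|\theta\|^2+h(-\theta),\qquad\theta_0=-\nu g .$$

The gradient $\nabla h(y)$ is the projection of $Ly$ onto $C$. Hence $f\in\mathcal F$ and $\underline\theta(\nu)=0$. By (11), the trajectory satisfies $P\in C$ and

$$\langle rg-W-zP/L,\ \hat P-P\rangle\le0 .$$

On the other hand, $rg-\hat W-z\hat P/L=(r+O(\varepsilon^2),\,-\varepsilon r\alpha)$. Since $P(\tau)$ is a convex combination of points $\hat P(\sigma)$, inequality (15) gives, uniformly in $\tau$,

$$\langle rg-\hat W-z\hat P/L,\ P-\hat P\rangle\le O(\varepsilon^4). \tag{16}$$

Adding the last two displays yields

$$\langle W-\hat W,P-\hat P\rangle+\frac zL\|P-\hat P\|^2\le O(\varepsilon^4).$$

Integration shows that $\|W-\hat W\|=O(\varepsilon^2)$. The same inequality then shows that $\|P-\hat P\|=O(\varepsilon^2)$. Now (16) gives $\langle g,P-\hat P\rangle\le O(\varepsilon^3)$. Substituting in (12) and using (9), we get

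$$\mathcal S\le\varepsilon^2Q_T(q)+O(\varepsilon^3),$$

which is negative for small $\varepsilon$. Mollifying $f$ preserves the class $\mathcal F$ and changes $\nabla f$ by a uniformly small amount. So the strict violation persists for an infinitely differentiable function.

**The valid parameters form a closed half-line.** The function $Z=W+zq/L$ of a profile is nonnegative and does not depend on $\nu$, and $r\alpha'=Z'+Z/r$. So the set of profiles shrinks as $\nu$ grows. Also, $\delta$ and $D\alpha=(D/r)Z$ are nondecreasing in $\nu$. Hence (2), once true, remains true for all larger $\nu$. It is true at $\nu=T+LI/2$ by the direct calculation in Appendix B.

For $\nu<T$, inequality (1) fails because $B<0$. For $\nu=T$ it fails for $f=\frac M2\|\theta\|^2$, because $B=0$ and $1+MT<e^{Mt}$. Finally, the set of $\nu>0$ for which (1) always holds is closed, since each regularization path is continuous. This set is therefore $[\nu_*,\infty)$ for some $\nu_*>T$. ∎

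# B Proof of Theorem 2

**Part i).** Let $q$ be a profile. We integrate by parts, and use $E\ge\delta z$ and $q\alpha'\ge0$:

$$\int_0^TE\alpha|q'|\ \ge\ \int_0^T\alpha q+\delta\Big[\alpha(0)q(0)+\int_0^Tzq\,\alpha'\Big].$$

Write $\alpha=W/r+\xi/L$ with $\xi=zq/r$. Then

$$(W/r)'\ge q/r,\qquad \alpha(0)q(0)=\frac{\nu\xi(0)^2}L,\qquad \int_0^Tzq\,\xi'=\int_0^Tr\xi\xi'\ge-\frac{\nu\xi(0)^2}2.$$

So the bracket is at least $\int_0^Tzq^2/r$, and

$$\int_0^TE\alpha|q'|\ \ge\ \int_0^T\frac{Wq}r+\Big(\delta+\frac1L\Big)\int_0^T\frac{zq^2}r .$$

By Cauchy–Schwarz, $W(\tau)^2\le\int_0^T(zq^2/r)\cdot\int_0^\tau(r/z)$. By Fubini's theorem,

$$\int_0^T\frac1{r^2}\int_0^\tau\frac rz=\frac1D\int_0^T\frac{T-\tau}z=\frac ID.$$

Hence

$$\frac{W(T)^2}{2D}-\int_0^T\frac{Wq}r=\frac12\int_0^T\frac{W^2}{r^2}\le\frac I{2D}\int_0^T\frac{zq^2}r .$$

Thus (2) holds when $D(\delta+1/L)\ge I/2$.

**Part ii).** Let $\nu=cte^{mt}$ with $c>0$ fixed. As $t\to\infty$, we have $D\sim\nu$, $\delta\to1/m$ and $I\sim te^{mt}/m$. If $c>L/(2M)$, part i) gives $\nu\ge\nu_*$ for large $t$.

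If $c<L/(2M)$, take $q=1/z-e^{-mt}$. Then $W=s-\tau e^{-mt}$, and $Z=W+zq/L$ satisfies

$$\max(0,s-1/m)\le Z\le s+1/L,\qquad Z'=\frac1z-\frac{Me^{-mt}}L\ge-\frac{me^{-mt}}L.$$

Where $Z'<0$ we have $s=t-O(1)$, so $r^2\alpha'=Z+rZ'\ge t-O(1)-cmt/L>0$. Thus $q$ is a profile for large $t$.

The left side of (2) is $t^2-2t/m+O(1)$. Since $mE\le z$ and $D/r\le1-(T-\tau)/\nu$, the right side is at most

$$\frac1{m^2}+2\int_0^t\Big(1-\frac{T-\tau}\nu\Big)\Big(s+\frac1L\Big)ds=t^2+\frac{2t}L-\frac t{cm}+o(t).$$

As $1/(cm)>2/L+2/m$, condition (2) fails for large $t$. ∎

# C Proof of Theorem 3

Consider the one-dimensional problems with $g=1$, $u=0$, $\theta_0=-\nu$ and

$$\nabla h(y)=L\min(y_+,a),\qquad a\in[0,\nu].$$

Along the trajectory, $y$ decreases from $\nu$ and reaches zero. After that $P=0$. Let $w(a)$ be the final value of $W$. By (11), it equals the value of $r$ at the moment when $y=0$. The following lemma is proved in Appendix E.

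**Lemma 4.** *Let $\nu>T$. Inequality (4) fails if and only if $w(a)>2D+L\delta a$ for some $a\in[0,\nu]$. In that case $\nu<\nu_*(t)$, and $\operatorname{Gap}(t,\tilde\nu)\ge B(t,\nu)$ for every $\tilde\nu>0$.*

**Part i).** If $Mt\le1$, then $LT\le Lt\,e^{1-Lt}\le1$ and $MI\le T$, so the hypothesis holds.

By Lemma 4, inequality (4) holds at $\nu_*$. It suffices to show that it fails for every $\nu\in(T,\nu_*)$, because the minimax claim then follows from Lemma 4 by letting $\nu\uparrow\nu_*$.

Fix such a $\nu$. Appendix A.2 derived (1) both from $b_0\le0$ and from alternative (a) of Lemma 3. Since (1) fails, alternative (b) holds. Let $q$ be the violating profile that it provides, and let $v,\eta$ be the corresponding functions of Lemma 2.

By Theorem 2, $D<LI/2$. Hence $L\Lambda+2m\delta\le LT+2MD<2$. By (6) and $Er\le\Lambda^2/4$,

$$2\Lambda z-2LAr^2=\Lambda(1-m\delta)+mE^2-2LEr>0 .$$

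This says that $A'/A>1/\ell$ on $[0,T]$. Almost everywhere on $\{\eta=0\}$ we have $\eta'=0$, hence $Av=1$, hence $-v'/v=A'/A$. This is incompatible with $v\in\mathcal K_b$, so $\{\eta=0\}$ is a null set.

By Lemma 2 i) and (7), there is $\tau_0\in(0,b_1)$ such that $q$ is constant on $[0,\tau_0]$ and $\alpha$ is constant on $[\tau_0,b_1]$. Scale $q$ so that this value of $\alpha$ is $1$, and put $y=(r-W)/z$. Then

$$Ly-q=Lr(1-\alpha)/z$$

is nonnegative before $\tau_0$, zero on $[\tau_0,b_1]$, and nonpositive afterwards. So $q=L\min(y_+,a)$ with $a=q(0)/L\le\nu$. In other words, $y$ is the trajectory of the one-dimensional problem with parameter $a$, and $W(T)=w(a)$.

Since $\alpha=1$ wherever $q'\ne0$, the violation of (2) reads

$$w(a)^2>(L\delta a)^2+2D\,(w(a)+L\delta a).$$

Thus $w(a)>2D+L\delta a$, and (4) fails.

**Part ii).** Choose $\nu\in(T,\nu_*)$ with $B(t,\nu)=B(t,\nu_*)/10$. Then $m\delta<1/10$. Theorem 2 i) and Theorem 4 ii), whose proof does not use the present theorem, give

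$$D\le\frac{LI}{20},\qquad D=\delta+m\delta\nu\le\frac{\gamma T+\nu}{10}<\frac\nu8 .$$

Take $a=\min(2N/L,\nu)$, and suppose that $w=w(a)\le2D+L\delta a$. Then $w\le4D<\nu/2$. Since $W\le w$, equation (11) gives

$$w\ge\int_0^{\nu/2}\min\Big\{2N,\ \frac{L(\nu/2-\tau)}z\Big\}\,d\tau .$$

If $L\nu\ge4N$, the integrand is at least $2(1-2\tau/\nu)$, so $w\ge\nu/2$. If $L\nu<4N$, the minimum is the second term, so

$$w\ge\frac L4\int_0^\nu\frac{\nu-\tau}{1+m\tau/2}\,d\tau\ge\frac{LI}4\ge5D.$$

Both cases are contradictions. So $w(a)>2D+L\delta a$, and Lemma 4 finishes the proof. ∎

# D Proof of Theorem 4

**Part i).** Consider the condition

$$W(T)^2\le\delta^2q(0)^2+2\int_0^T\frac Dr\,EW|q'|\quad\text{for all Lipschitz nonincreasing }q\text{ with }q(T)=0. \tag{17}$$

It implies (2) for every $M$, because $\alpha\ge W/r$. To analyze it, we use the identities (7)–(10) with $1/L$ replaced by $0$, so that $R=r$ and $A=\Lambda/r-1$. Then (17) says that $Q_T(q)\ge0$.

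We first check that (5) has a root. As $\nu\downarrow T$, its left side tends to $\infty$ and its right side to $0$. Now let $\nu\to\infty$. If $m>0$, the left side, which equals $\log\frac{\nu(T+\delta)}{D\delta(x+1)^2}$, stays bounded, while the right side tends to $\infty$. If $m=0$, the left side becomes negative.

Let $\nu$ be any root, and put

$$A_0=\delta/\nu=A(0),\qquad A_1=(x+1)A_0,\qquad A_2=x-1=A(b_0).$$

Equation (5) says that $\log(A_2/A_1)=\frac1{x-1}+\frac1{x+1}$. Hence $A_0<A_1<A_2$, so $b_0>0$, and

$$\int_{A_0}^{A_2}\frac{dA}{\max(A,A_1)}=\frac x{x-1}. \tag{18}$$

Let $q$ be as in (17). The integrand of (8) is nonnegative on $[b_0,T]$, so $Q_T(q)\ge Q_{b_0}(q)$. The function $v=W+rq$ is nonnegative and nonincreasing. Using $dA=\Lambda\,d\tau/r^2$ in (10), we get

$$\begin{aligned}\Lambda Q_{b_0}(q)&=\frac{(A_1-A_0)^2}2\,v(0)^2+\int_{A_0}^{A_2}Av^2\,dA-\frac{x-1}x\Big(\int_{A_0}^{A_2}v\,dA\Big)^2\\&\ge\int_{A_0}^{A_2}\max(A,A_1)\,v^2\,dA-\frac{x-1}x\Big(\int_{A_0}^{A_2}v\,dA\Big)^2 .\end{aligned}$$

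This is nonnegative by Cauchy–Schwarz and (18). So (17) holds, and $\sup_M\nu_*\le\nu$.

Both inequalities are equalities for $v=1/\max(A,A_1)$. For this $v$, equations (7) and (18) give $W(b_0)=1/(x-1)=v(b_0)$, so $q(b_0)=0$. Extended by zero, this $q$ gives equality in (17). It therefore violates (17) strictly at every $\tilde\nu\in(T,\nu)$.

This $q$ is a positive constant near $0$, so $W$ is bounded away from zero on the support of $q'$. For finite $L$ we have $r^2\alpha'\ge W+rzq'/L$. Hence, for large $M$, the function $q$ is a profile at $\tilde\nu$ and violates (2). This proves $\sup_M\nu_*=\nu$, and with it the uniqueness of the root.

For $m=0$ we have $\delta=D$, $\nu/\delta=x^2-1$ and $t/D=x^2-2$. So (5) becomes $x=x_0$, that is, $D=\gamma t$.

**Part ii).** We must show that $\delta\le\gamma T$ at $\nu_*$. If $m\gamma T\ge1$, this follows from $m\delta<1$. Otherwise choose $\nu$ with $\delta=\gamma T$. Since $D\ge\delta$,

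$$\frac Dr=\frac D{D+T-\tau}\ge\frac\delta{\delta+T-\tau}.$$

So the right side of (17) is at least its value in the problem with $m=0$, time $T$ and parameter $(1+\gamma)T$. There (17) holds by part i). Hence $\nu\ge\nu_*$.

**Part iii).** For $m=0$ and $M\to\infty$, the left side of (4) tends to

$$\int_0^\infty\Big(\frac\nu{(1+\sigma)^2}-D\Big)_+d\sigma=(\sqrt\nu-\sqrt D)^2.$$

This exceeds $2D$ when $D<(\sqrt2-1)t/2$. The claim follows from Lemma 4, since $B(t,\nu)=D$. ∎

# E Proofs of Auxiliary Lemmas

## E.1 Proof of Lemma 1

A convex $L$-smooth function satisfies, for all $y$ and $\tilde y$ [Nesterov, 2004, Theorem 2.1.5],

$$h(\tilde y)\ge h(y)+\langle\nabla h(y),\tilde y-y\rangle+\frac1{2L}\|\nabla h(\tilde y)-\nabla h(y)\|^2 .$$

Taking one of the two points to be $0$ gives $\Sigma\ge0$ and $0\le h(y)\le\langle P,y\rangle$. Put $n=y-P/L$. Adding the inequality for two nearby points of the trajectory, in both orders, gives $\langle P',n'\rangle\ge0$.

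We have $\Sigma'=\langle P',n\rangle$. By (11), $g=\alpha+(z/r)n$. Since $(z/r)'=N/r^2$, it follows that $r^2\alpha'=-Nn-rzn'$. Now (7) yields

$$\langle U',U+\ell U'\rangle=-NR\,\Sigma'-Rrz\langle P',n'\rangle,$$

which proves (13).

For (14), start from

$$\langle g,\,W(b)+\delta P(0)\rangle=E(b)\langle g,P(b)\rangle-\int_0^bE\langle g,P'\rangle$$

and substitute $Eg=E\alpha+\chi n$. The terms with $\alpha$ are handled by (9). The terms with $n$ are $[\chi\langle n,P\rangle](b)-\int_0^b\chi\Sigma'$. Integrating by parts and using $\langle n,P\rangle-\Sigma=h(y)-\|P\|^2/(2L)$, we obtain

$$\mathcal S=Q_b(P)+\chi(0)\Sigma(0)+\int_0^b\chi'\Sigma+\chi(b)h(y(b))+\int_b^T\Big\langle g-\frac WD,P\Big\rangle .$$

It remains to show that the last two terms have a nonnegative sum. Let $\psi=z(r/D-1)$, which vanishes at $T$. By (11),

$$\Big\langle g-\frac WD,P\Big\rangle-\big(\psi\,h(y)\big)'=\frac zD\big(\langle P,y\rangle+h(y)\big)+\Big(\frac rD-1\Big)\Big(m\big(\langle P,y\rangle-h(y)\big)+\|P\|^2\Big)\ge0 .$$

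So the sum is at least $(\chi(b)-\psi(b))\,h(y(b))$. Finally, $\chi-\psi=z(\Lambda/r-r/D)$ is nonnegative at $b\ge b_0$. ∎

## E.2 Proof of Lemma 2

On $\mathcal K_b$ we have $0\le v\le v(0)$ and $|v'|\le v(0)/\min\ell$. Also $J_b(v)\ge C_0v(0)^2-2v(0)\int_0^TR^{-2}$. So a minimizer exists by the Arzelà–Ascoli theorem, and it is unique by strict convexity. It is nonzero, because small positive constants have $J_b<0$. It is then positive, because $v'\ge-v/\ell$.

Optimality under scaling gives $H_b(v)=\int_0^bv/R^2$. This is the same as $\eta(0)=C_0v(0)^2$.

**Part i).** Write $v=v(0)\exp(-\int_0^\tau\rho)$ with $0\le\rho\le1/\ell$. The derivative of $J_b$ with respect to $\rho$ in a direction $\zeta$ is $2\int_0^b\eta\zeta$. Hence $\rho=0$ where $\eta>0$, and $\rho=1/\ell$ where $\eta<0$.

On a component of $\{\eta>0\}$ the function $v$ is constant, so $Av-1$ is strictly increasing. At the right endpoint, $\eta=0$ and $\eta'=(Av-1)v/R^2\le0$. So $\eta'<0$ throughout the component, which must therefore start at $0$.

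**Part ii).** On $\{\eta>0\}$, the preceding argument shows that $\omega$ decreases. On $\{\eta=0\}$ we have $\omega'=0$ almost everywhere. Since $\chi'>0$, it remains to treat a component $(\tau_1,\tau_2)$ of $\{\eta<0\}$.

On $[\tau_1,\tau_2]$ the function $\omega$ is smooth, is nonnegative, and vanishes at both ends. It satisfies

$$R\omega'-\Big(\frac{2R}\ell-1\Big)\omega+2NA=\frac{2N}v. \tag{19}$$

The operator $\frac d{d\tau}-\frac1\ell$ annihilates the right side. Apply it, use $1/\ell=1/r+M/z$ and (6), and multiply by $rz/R$. The result is

$$rz\,\omega''-3LR\,\omega'+\Big(L+4M+\frac{2M(M+m)r}z\Big)\omega+N\Big(\chi'-\frac{2M\chi}z\Big)=0 .$$

This is the equation $Y'=2MY/z$ for

$$Y=rz\,\omega'-(LR+N)\,\omega+N\chi .$$

Since $\omega(\tau_1)=0$ and $\omega'(\tau_1)\ge0$, we have $Y(\tau_1)>0$. So $Y>0$ on $[\tau_1,\tau_2]$, and $(Y/z^2)'=2LY/z^3>0$.

Let $\mu=\omega-\chi$. By (6), $rz\chi'-LR\chi=z^2-LzE$. The definition of $Y$ can therefore be rewritten as

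$$\frac rz\,\mu'=K\mu+\Gamma,\qquad K=\frac{LR+N}{z^2},\qquad\Gamma=\frac Y{z^2}-1+\frac{LE}z .$$

Here $K$ is positive and decreasing. The function $\Gamma$ is increasing, because $(E/z)'=(1-m\delta)/z^2>0$.

Suppose that $\mu'\ge0$ somewhere on $[\tau_1,\tau_2]$, and let $\tau_*$ be the first such point. Then $\mu(\tau_*)\le\mu(\tau_1)<0$. So $K\mu(\tau_*)+\Gamma$ is increasing, and it is nonnegative at $\tau_*$. On $[\tau_*,\tau_2]$ we thus have

$$\frac rz\,\mu'\ge K\,(\mu-\mu(\tau_*)).$$

Grönwall's inequality gives $\mu\ge\mu(\tau_*)$ there, and hence $\mu'\ge0$. But $\omega'(\tau_2)\le0$ forces $\mu'(\tau_2)<0$. This contradiction proves that $\omega'<\chi'$ on the component.

**Part iii).** The claim is immediate if $Av\le1$ at $b$. Otherwise $\eta'(b)>0$, so $b$ is the right endpoint of a component of $\{\eta<0\}$. By (19), at $\tau=b$,

$$0<Y=\frac{2Nrz}R\Big(\frac1v-A\Big)+\frac{NzE}r,$$

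which is the claim. ∎

## E.3 Proof of Lemma 3

Suppose that (a) fails, so that $Q_b(q_b)<0$ for all $b\in[b_0,T]$. It suffices to find $b$ and a zero $b_1\in(0,b]$ of $q_b$ with $Q_{b_1}(q_b)<0$. Indeed, $W>0$ on $(0,b]$ by (7). So after extension by zero, $\alpha=W(b_1)/r$ increases on $[b_1,T]$, and $Q_T=Q_{b_1}$ by (8).

We first show that $q_T(T)<0$. Suppose not, and let $j=\int_0^Tv_T/R^2$. Then $Rj=W\le v_T$ at $\tau=T$. By (10) and Lemma 2 iii),

$$\frac{Q_T(q_T)}{j^2}=\frac1j-k_T\ge\Big[R\Big(\frac1{v_T}-A\Big)+\frac{R^2E}{2D^2}\Big](T)\ge0,$$

which is a contradiction.

Next, $b\mapsto q_b(b)$ is continuous. To see this, extend each $v_b$ to $[0,T]$ by a constant. These functions lie in a compact subset of $\mathcal K_T$. Any uniform limit along $b_k\to b$ minimizes $J_b$, so it equals $v_b$ on $[0,b]$. Continuity then follows from $q_b(b)=v_b(b)/R(b)-\int_0^bv_b/R^2$.

If $q_{b_0}(b_0)>0$, the intermediate value theorem gives $b$ with $q_b(b)=0$, and we take $b_1=b$.

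If $q_{b_0}(b_0)\le0$, take $b=b_0$. Since $q_{b_0}(0)>0$, the function $q_{b_0}$ has a zero $b_1\in(0,b_0]$. On $[b_1,b_0]$ we have $q_{b_0}\le0$, $W>0$ and $\Lambda/r^2\le1/D$. The integrand of (8) is thus nonnegative there, and $Q_{b_1}(q_{b_0})\le Q_{b_0}(q_{b_0})<0$. ∎

## E.4 Proof of Lemma 4

In the original time variable, $y$ reaches zero at

$$s(a)=\int_0^a\frac{dy}{1+My}+\int_a^\nu\frac{dy}{1+La+my}.$$

Hence

$$e^{ms(a)}=(N+La)(1+Ma)^{\kappa-1},\qquad\frac{ds}{da}=-\frac{L(\nu-a)}{(1+Ma)(N+La)}.$$

Since $w(a)=\nu-\int_0^{s(a)}e^{m\sigma}d\sigma$ and $w(0)=0$, we get

$$w(a)-L\delta a=L\int_0^a\Big(\frac{\nu-y}{(1+My)^{2-\kappa}}-\delta\Big)dy .$$

The integrand is decreasing, so the maximum over $a\in[0,\nu]$ is the left side of (4). This proves the first claim.

Now suppose that $w(a)>2D+L\delta a$. Then $y$ reaches zero while $r>D$, that is, before time $t$. By (11),

$$\theta(t)-\underline\theta(\nu)=e^{-mt}(w(a)-D)>e^{-mt}\delta\,(N+La)=B(t,\nu)\,\|\nabla f(\theta_0)\| .$$

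So (1) fails, and $\nu<\nu_*$.

For $\tilde\nu\le\nu$, the objective regularized with parameter $\tilde\nu$ has derivative $\nu/\tilde\nu-1\ge0$ at $\underline\theta(\nu)$. Hence $\underline\theta(\tilde\nu)\le\underline\theta(\nu)$, and the same function shows that $\operatorname{Gap}(t,\tilde\nu)\ge B(t,\nu)$. For $\tilde\nu\ge\nu$, we have $\operatorname{Gap}(t,\tilde\nu)\ge B(t,\tilde\nu)\ge B(t,\nu)$. ∎
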